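# A dimension threshold and a sharp lower bound for regularized nonconvex set-valued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Ansari and Balooee stated that a predictor-corrector method for regularized nonconvex set-valued variational inequalities converges in every finite dimension. Their hypothesis relates the monotonicity modulus $\beta$ of the operator, the size of its values and the prox-regularity constant $r$ of the feasible set. We show that, without a mixed term, this statement is true in dimension at most three and false in every higher dimension. In infinite dimensions, the iterates can converge weakly to an infeasible point although the solution is unique. Both counterexamples satisfy the hypothesis with equality. We also prove a sharp lower bound for the quantities in the hypothesis. In particular, on a set of Lusternik–Schnirelmann category at least $N\ge2$, the supremum of the norms of the values of a $\beta$-strongly monotone operator is at least $\beta r\sqrt{2-2/N}$. In finite dimensions, the extremal sets are exactly the scaled sets of primitive idempotents of Euclidean Jordan algebras of rank $N$.

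**Keywords** Regularized nonconvex variational inequalities · Prox-regularity · Predictor-corrector method · Lusternik–Schnirelmann category · Euclidean Jordan algebras

**Mathematics Subject Classification** 47J20 · 49J40 · 65K15 · 55M30 · 17C37

## 1 Introduction

The auxiliary principle technique [14] replaces a variational inequality by a sequence of simpler ones. Several authors have carried it from convex sets to uniformly prox-regular sets, known in geometry as sets of positive reach [12, 18]; see [3, 6, 16]. On such sets the monotonicity of the operator has to compensate for the curvature of the constraint. The same balance appears in nonconvex minimization [4].

Ansari and Balooee [3] corrected the formulation of [16] and proposed a three-step predictor-corrector method. They assume that the operator is Lipschitz and partially $(\alpha,\beta)$-mixed relaxed and strongly monotone of type (I), with

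$$2\beta r=\|u^*\|+m. \tag{1.1}$$

Here $(u,u^*)$ is a solution and $m$ is the supremum of the norms of the operator values used by the method. Their Theorems 3.1 and 4.2 assert convergence in finite dimensions, with and without a mixed term, respectively.

In this paper, we ask how far (1.1) suffices for convergence and on which sets it can hold. Section 3 shows that [3, Theorem 4.2] is valid exactly in dimensions at most three. It becomes valid in all finite dimensions if the hypothesis is imposed at every solution, but this version has no extension to infinite dimensions. Our examples adapt two familiar ideas: spiralling descent trajectories [1] and orbits that converge only weakly [13].

Section 4 gives the best lower bound for the supremum of the norms of a strongly monotone operator, in terms of its norm at one point and the category of the feasible set. It also classifies the finite-dimensional sets on which this supremum is smallest.

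The second question has geometric predecessors. Federer [12] showed that a set lying in a ball of radius less than its reach is contractible. Petrunin [17] proved a sphere theorem for closed smooth submanifolds of a ball with small normal curvature, with the Veronese planes as the borderline case. Related results are in [7–9, 15]. We assume a bound on the reach, which is stronger than a bound on normal curvature. In return, we need no smoothness, connectedness or manifold structure, and we treat every category.

## 2 Preliminaries and basic facts

Let $\mathcal H$ be a real Hilbert space and $K\subset\mathcal H$ a nonempty closed set. We write $d_K$, $P_K$ and $N_K^P$ for its distance function, metric projection and (convex) proximal normal cone. The nonempty closed bounded subsets of $\mathcal H$ form the space $CB(\mathcal H)$, with Hausdorff metric $\operatorname{haus}$.

**Definition 2.1** For $0<r<\infty$, the set $K$ is *$r$-prox-regular* if

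$$\langle\zeta,v-x\rangle\le\frac{\|\zeta\|}{2r}\|v-x\|^2,\qquad x,v\in K,\ \zeta\in N^P_K(x). \tag{2.1}$$

Then $P_K$ is single-valued and continuous on $\{d_K<r\}$. In finite dimensions, (2.1) is equivalent to uniqueness of nearest points on $\{d_K<r\}$, that is, to having reach at least $r$ [12, 18].

For such a set and $T:K\to CB(\mathcal H)$, the problem is to find $u\in K$ and $u^*\in T(u)$ with

$$\langle u^*,v-u\rangle+\frac{\|u^*\|}{2r}\|v-u\|^2\ge0,\qquad v\in K. \tag{2.2}$$

Equivalently, $-u^*\in N_K^P(u)$.

**Definition 2.2** [3] The operator $T$ is *partially $(\alpha,\beta)$-mixed relaxed and strongly monotone of type (I)*, where $\alpha,\beta>0$, if

$$\langle x^*-v^*,z-v\rangle\ge\beta\|z-v\|^2-\alpha\|z-x\|^2 \tag{2.3}$$

for all $x,v,z\in K$, $x^*\in T(x)$ and $v^*\in T(v)$. The case $z=x$ is *$\beta$-strong monotonicity*.

**Algorithm 2.1** Given $x_0\in K$, choose $x_k^*\in T(x_k)$ and $x_{k+1}\in K$ such that

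$$\langle\rho x_k^*+x_{k+1}-x_k,v-x_{k+1}\rangle+\frac{\rho\|x_k^*\|}{2r}\|v-x_{k+1}\|^2\ge0,\qquad v\in K, \tag{2.4}$$

$$\|x^*_{k+3}-x_k^*\|\le2\operatorname{haus}(T(x_{k+3}),T(x_k)). \tag{2.5}$$

With $(u_n,y_n,w_n)=(x_{3n},x_{3n+1},x_{3n+2})$, this covers [3, Algorithm 4.2], and also [3, Algorithm 3.1] with zero mixed term. For single-valued $T$, the selection rules of all three algorithms hold automatically.

We use the following hypotheses.

- **(A1)** $T$ satisfies (2.3) and is $\delta$-Lipschitz for the Hausdorff metric, and $0<\rho<1/(2\alpha)$.
- **(A2)** Some solution $(u,u^*)$ satisfies $a+m\le2\beta r$, where $a=\|u^*\|$ and $m=\sup_k\|x_k^*\|$.

Replacing $K$, $T$, $\alpha$, $\rho$ by $K/r$, $T(r\,\cdot)/(\beta r)$, $\alpha/\beta$, $\beta\rho$, *we take $r=\beta=1$ in all proofs.*

**Lemma 2.1** *Let $K$ be $1$-prox-regular, $x,v\in K$, $\|x-v\|<2$ and $w=(1-\tau)x+\tau v$ with $\tau\in[0,1]$. Then $s=d_K(w)<1$ and*

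$$s\le2s-s^2\le\tau(1-\tau)\|x-v\|^2.$$

*Proof* Clearly $s\le\|x-v\|/2$. Apply (2.1) to the normal $w-P_K(w)$ and the points $x$ and $v$, and average with weights $1-\tau$ and $\tau$. This gives $s^2\le\frac s2\big(s^2+\tau(1-\tau)\|x-v\|^2\big)$. ∎

The next estimate is essentially [3, Proposition 3.1].

**Lemma 2.2** *Assume (A1) and (A2), with $r=\beta=1$. Put $h_k=x_{k+1}-x_k$ and*

$$B_k=\langle x_k^*-u^*,x_{k+1}-u\rangle-\|x_{k+1}-u\|^2.$$

*Then*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\|h_k\|^2-2\rho B_k\le\|x_k-u\|^2-(1-2\alpha\rho)\|h_k\|^2. \tag{2.6}$$

*Proof* Taking $v=u$ in (2.4) and $v=x_{k+1}$ in (2.2) gives

$$\langle h_k,u-x_{k+1}\rangle\ge\rho B_k+\tfrac\rho2(2-a-m)\|x_{k+1}-u\|^2. \tag{2.7}$$

Twice the left side is $\|x_k-u\|^2-\|x_{k+1}-u\|^2-\|h_k\|^2$. Finally, $B_k\ge-\alpha\|h_k\|^2$ by (2.3). ∎

If the inequality in (A2) is strict, the last term of (2.7) gives linear convergence to $u$ in any Hilbert space. A counterexample must therefore satisfy the equality (1.1), which is the form of the hypothesis used in [3].

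## 3 Main results

We begin with the examples.

**Theorem 3.1** *There is a constant $\alpha>0$ with the following property. Let $0<\rho<1/(2\alpha)$ and $\dim\mathcal H\ge4$. Then there are a bounded contractible $1$-prox-regular set $K$, a single-valued operator $T$ and a point $x_0$ such that (A1) and (1.1) hold with $\beta=1$, the iterates are uniquely determined, and*

(a) *the cluster points of $\{x_{3n}\}$ form a circle.*

*If $\dim\mathcal H=\infty$, one can arrange instead that*

(b) *problem (2.2) has exactly one solution, and $\{x_k\}$ converges weakly to a point outside $K$.*

*Proof* Fix a unit vector $u$. Choose a curve $\omega(s)$, $s\ge0$, of unit vectors orthogonal to $u$, in a copy of $\mathbb R^3$ for (a) and of $L^2(\mathbb R)$ for (b):

$$\text{(a) }\ \omega(s)=\frac{(\cos s,\sin s,e^{-s})}{\sqrt{1+e^{-2s}}},\qquad\text{(b) }\ \omega(s)=\pi^{-1/4}e^{-(\cdot-s)^2/2}.$$

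Below, $c$ and $C$ denote positive absolute constants. In both cases $c\le\|\omega'\|\le C$, $\|\omega''\|\le C$ and

$$\|\omega(s)-\omega(t)\|\ge c\,\Delta(s,t),\qquad\Delta(s,t):=e^{-\min(s,t)}\min(|s-t|,1). \tag{3.1}$$

In (a), compare the first two coordinates when $|s-t|\le1$ and the third otherwise. In (b), use $\langle\omega(s),\omega(t)\rangle=e^{-(s-t)^2/4}$.

The number $\varepsilon\in(0,1/2)$ will be subject to finitely many smallness conditions, none involving $\rho$. We shall have $\alpha\ge2$, so we may assume $\rho\le1/4$.

*Step 1: The set.* Put

$$g(s)=1+\varepsilon e^{-2s},\qquad\gamma(s)=\frac{u+g(s)\omega(s)}{\sqrt{1+g(s)^2}}.$$

Let $K$ consist of the unit vectors of the closed convex cone generated by $u$ and all $\gamma(s)$. Then $\|\gamma(s)-u\|>3/4$, and $\langle x,u\rangle\ge1/2$ on $K$. Spherical arcs contract $K$ to $u$.

For $x,z\in K$, the curve $(x+\tau z)/\|x+\tau z\|$, $\tau\ge0$, lies in $K$. Hence

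$$\langle\zeta,z-\langle z,x\rangle x\rangle\le0,\qquad\zeta\in N_K^P(x). \tag{3.2}$$

Since $1-\langle z,x\rangle=\|z-x\|^2/2$, this proves (2.1) with $r=1$.

Next define

$$\xi=-\frac{g'\omega'}{g\|\omega'\|^2},\qquad\nu=gu-\omega-\xi,$$

so that $\|\xi(s)\|\le C\varepsilon e^{-2s}$. For fixed $s$,

$$\langle\nu(s),u+g(t)\omega(t)\rangle=\tfrac12g(t)\|\omega(s)-\omega(t)\|^2-b(t),$$

where $b(t)=g(t)-g(s)+g(t)\langle\xi(s),\omega(t)\rangle$. We have $b(s)=b'(s)=0$. Between $s$ and $t$, both $|b|$ and $|b''|$ are at most $C\varepsilon e^{-2\min(s,t)}$. Thus $|b(t)|\le C\varepsilon\Delta(s,t)^2$.

For small $\varepsilon$, (3.1) now shows that $\langle\nu(s),\cdot\rangle$ is nonnegative on the curve $\gamma$. It is positive at $u$, hence nonnegative on $K$, and it vanishes at $\gamma(s)$. Using $(1+g^2)u=g(\nu+\xi)+\sqrt{1+g^2}\,\gamma$, we obtain

$$2\langle u,z-\gamma\rangle\ge-\|\xi\|\,\|z-\gamma\|-\|z-\gamma\|^2,\qquad z\in K. \tag{3.3}$$

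*Step 2: The operator along the curve.* Let $f(s)=\varepsilon^2e^{-2s}$ and $\sigma(s)=s+\rho f(s)$. Put

$$Z(s)=\frac{\gamma(\sigma(s))-\gamma(s)}\rho=f(s)\int_0^1\gamma'(s+\tau\rho f(s))\,d\tau,$$

$$\kappa=2-\|Z\|^2,\qquad\lambda=1-\rho\kappa,\qquad E=-\|Z\|^2\gamma-\lambda Z.$$

The norms of $Z,Z',E,E'$ are at most $Cf$. For small $\varepsilon$ we have $\|Z\|\le1$, so $\lambda\in[1/2,1)$. Since $\langle\gamma,Z\rangle=-\rho\|Z\|^2/2$,

$$\gamma-\rho(2\gamma+E)=\lambda\,\gamma\circ\sigma,\qquad\|2\gamma+E\|^2=\kappa^2+\lambda\|Z\|^2\le4. \tag{3.4}$$

Moreover $\langle\gamma'(s),u\rangle\ge c\varepsilon e^{-2s}$, whence $\langle Z,u\rangle\ge c\varepsilon^3e^{-4s}$. As $\|Z\|^2\le C\varepsilon^4e^{-4s}$, for small $\varepsilon$ we get

$$\langle E,\gamma-u\rangle\ge\tfrac12\langle Z,u\rangle-\|Z\|^2\ge c\varepsilon^3e^{-4s}\ge c\varepsilon(\|\xi\|+\|E\|)^2. \tag{3.5}$$

By (3.1),

$$\|E(s)-E(t)\|\le C\varepsilon^2\Delta(s,t)\le C\varepsilon^2\|\gamma(s)-\gamma(t)\|.$$

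Also $\|E(s)\|\le C\varepsilon^2\|\gamma(s)-u\|$. Kirszbraun's extension theorem therefore gives a $C\varepsilon^2$-Lipschitz map $\widehat E:\mathcal H\to\mathcal H$ with $\widehat E(\gamma(s))=E(s)$ and $\widehat E(u)=0$.

*Step 3: The operator on $K$.* Let $\Omega=\{u\}\cup\gamma([0,\infty))$ and $\chi(x)=\min\{1,\max\{0,2-4\|x-u\|\}\}$. With $\Lambda\ge72$ to be chosen, define

$$T_0(x)=2x+\widehat E(x)-\big(2\chi(x)+\varepsilon d_\Omega(x)\big)u,\qquad T(x)=T_0(x)+\Lambda d_\Omega(x)x.$$

Then $T(u)=0$ and $T(\gamma)=2\gamma+E$. For small $\varepsilon$, the map $\widehat E-\varepsilon d_\Omega u$ is $\frac12$-Lipschitz. So $T_0-2I$ is $9$-Lipschitz, and $T-2I$ is $L$-Lipschitz on $K$ with $L=9+2\Lambda$.

Put $G(x,v,z)=\langle T(x)-T(v),z-v\rangle-\|z-v\|^2$, and define $G_0$ likewise from $T_0$. We must prove $G(x,v,z)\ge-\alpha\|z-x\|^2$. For unit vectors,

$$G=G_0+\tfrac\Lambda2d_\Omega(x)\big(\|x-v\|^2-\|z-x\|^2\big)+\tfrac\Lambda2d_\Omega(v)\|z-v\|^2. \tag{3.6}$$

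Write $\eta=d_\Omega(x)+d_\Omega(v)$.

Suppose first that $\eta\ge1/4$ or $\chi(x)=\chi(v)$. Then (3.6) and the Lipschitz bounds give $G(x,v,x)\ge\frac12\|x-v\|^2$. Consequently,

$$G(x,v,z)=G(x,v,x)+\langle T(x)-T(v)-2(x-v),z-x\rangle-\|z-x\|^2\ge-\big(1+\tfrac{L^2}2\big)\|z-x\|^2.$$

In the remaining case, one of $x,v$ is within $1/4$ of $u$, the other is within $1/4$ of the curve, and $\|x-v\|\ge1/2$. By (3.3) and (3.5), there is $A$, depending only on $\varepsilon$, such that for $z\in K$

$$G_0(\gamma,u,z)=\langle E,z-u\rangle+2\langle u,z-\gamma\rangle-\|z-\gamma\|^2\ge-A\|z-\gamma\|^2,$$

$$G_0(u,\gamma,z)=\langle E,\gamma-u\rangle-\langle E,z-u\rangle\ge-A\|z-u\|^2.$$

The function $G_0(x,v,z)+A\|z-x\|^2$ is Lipschitz in each of $x,v\in K$, with a constant $A'$ depending only on $A$. It is therefore at least $-A'\eta$.

Since $\|z-v\|^2\ge\frac12\|x-v\|^2-\|z-x\|^2$, the last two terms of (3.6) add up to at least $\Lambda\eta/16-\Lambda\|z-x\|^2/8$. Choosing $\Lambda=\max\{72,16A'\}$ gives $G\ge-(A+\Lambda/8)\|z-x\|^2$. Thus (2.3) holds with $\beta=1$ and

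$$\alpha=\max\{1+L^2/2,\ A+\Lambda/8\},$$

which does not depend on $\rho$.

*Step 4: The iterates.* Let $s_0=0$, $s_{k+1}=\sigma(s_k)$ and $x_k=\gamma(s_k)$. By (3.4),

$$\rho T(x_k)+x_{k+1}-x_k=\rho\kappa(s_k)x_{k+1},\qquad0<\kappa(s_k)\le\|T(x_k)\|\le2.$$

Hence (2.4) holds. Its solution is unique, because two solutions $y,y'$ would satisfy $\|y-y'\|^2\le\rho\|T(x_k)\|\|y-y'\|^2$.

We have $s_k\to\infty$ and $s_{k+1}-s_k\to0$, so $m=2$. The pair $(u,0)$ is a solution and satisfies (1.1). In case (a), the cluster points of $\{x_{3n}\}$ are all the points $(u+(\cos s,\sin s,0))/\sqrt2$. In case (b), $x_k\rightharpoonup u/\sqrt2\notin K$.

It remains to prove uniqueness of the solution in (b). Let $x\in K\setminus\{u\}$ and $u_x=u-\langle u,x\rangle x$, so that $\|u_x\|^2\ge\frac34\|x-u\|^2$. By (3.2), it suffices to show that

$$\langle T(x),u_x\rangle=\langle\widehat E(x),u_x\rangle-\big(2\chi(x)+\varepsilon d_\Omega(x)\big)\|u_x\|^2$$

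is negative. If $\|x-u\|\le1/4$, this follows from $\chi(x)=1$ and $\|\widehat E(x)\|\le\frac12\|x-u\|$. On the curve, the expression equals

$$-\lambda\big(\langle Z,u\rangle+\tfrac\rho2\langle u,\gamma\rangle\|Z\|^2\big)<0.$$

Elsewhere $d_\Omega(x)>0$, since $\Omega$ is closed in case (b). The function $\langle\widehat E(x),u_x\rangle$ is $C\varepsilon^2$-Lipschitz on $K$ and nonpositive on $\Omega$. So the expression is at most $(C\varepsilon^2-3\varepsilon/64)d_\Omega(x)$, which is negative for small $\varepsilon$. ∎

**Remark 3.1** Part (a) contradicts [3, Theorem 4.2], and hence [3, Theorem 3.1], in every finite dimension at least four. The gap is at [3, (3.26)], where (2.6) is applied to a cluster point although (1.1) was assumed for a different solution. Part (b) shows that finite dimensionality cannot be dropped even when there is no other solution.

We now prove that dimension four is the smallest possible, and give a correct version of the convergence theorem.

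**Theorem 3.2** *Let $\mathcal H$ be finite dimensional, and assume (A1) and (A2). Suppose that*

(i) *$\dim\mathcal H\le3$, or*

(ii) *the inequality in (A2) holds for every solution.*

*Then $(x_{3n},x^*_{3n})$ converges to a solution of (2.2). In case (ii) the convergence is linear.*

*Proof* By (2.6), $h_k\to0$ and $\|x_k-u\|$ decreases to some $D\ge0$. Passing to the limit in (2.4) and using the Lipschitz property, we see that every cluster point $(y,y^*)$ of $(x_k,x_k^*)$ is a solution. In case (ii) we may take it as $(u,u^*)$, and then $D=0$.

If $\|x_k-u\|=D$ for some $k$, then (2.6) and (2.5) make $(x_{3n},x_{3n}^*)$ eventually constant. So assume $\|x_k-u\|>D$ for all $k$. In particular $m>0$, since otherwise (2.4) makes $\{x_k\}$ constant.

*Step 1: The case $D=0$.* Put $d=x_k-u$, and suppose that $\|x_{k+1}-u\|/\|d\|\to1$ along a subsequence. Then $h_k=o(\|d\|)$ by (2.6).

Fix $0<\tau<\min\{1,1/\alpha\}$ and let $w=P_K(x_k-\tau d)$. By Lemma 2.1, $x_k-w=\tau d+o(\|d\|)$. Choose $w^*\in T(w)$ with $\|w^*-x_k^*\|\le\delta\|w-x_k\|$. Strong monotonicity and (2.3) give, respectively,

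$$\langle x_k^*-w^*,x_{k+1}-u\rangle\ge\tau\|d\|^2-o(\|d\|^2),$$

$$\langle w^*-u^*,x_{k+1}-u\rangle\ge\|x_{k+1}-u\|^2-\alpha\tau^2\|d\|^2-o(\|d\|^2).$$

Thus $B_k\ge(\tau-\alpha\tau^2)\|d\|^2-o(\|d\|^2)$. This contradicts the first inequality in (2.6) along the subsequence. Hence $x_k\to u$ linearly, and (2.5) gives linear convergence of $x_{3n}^*$.

*Step 2: Cluster points when $D>0$.* We are now in case (i). Let $Y$ be the set of cluster points of $\{x_k\}$. It is compact, and it is connected because $h_k\to0$. For a cluster pair $(y,y^*)$, put $d=y-u$. Then

$$D^2\le\langle y^*-u^*,d\rangle\le\tfrac12(\|y^*\|+a)D^2\le D^2.$$

Equality holds throughout, so

$$\|y^*\|=m=2-a,\qquad\langle y^*,d\rangle=\tfrac m2D^2,\qquad\langle u^*,d\rangle=-\tfrac a2D^2. \tag{3.7}$$

The point $y$ determines $y^*$. Indeed, the negative of the average of two different values would be a normal of norm less than $m$, and would violate (2.1) at $v=u$. By compactness, $y^*$ is continuous on $Y$, and $x^*_{k_j}\to y^*$ whenever $x_{k_j}\to y$. It suffices to prove that $Y$ is a single point.

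By (3.7), $D\le2$. If $D=2$ and $a>0$, then $d=-2u^*/a$, and we are done. If $D=2$ and $a=0$, strong monotonicity gives $\|x_k-u\|\le m=D$, which was excluded. So assume $D<2$. Then $d$ and $y^*$ are linearly independent by (3.7).

*Step 3: Directions of approach.* Let $y_j\in Y$. Let the $z_j$ be either points of $Y$ or iterates $x_{k_j}$ with $k_j\to\infty$. Suppose that $z_j\ne y_j$, that both sequences tend to $y$, and that $(z_j-y_j)/\|z_j-y_j\|\to h$. We claim that

$$h\in\ell(y):=\{d,y^*\}^\perp. \tag{3.8}$$

Inequality (2.2) at $y_j$ gives $\langle y^*,h\rangle\ge0$. Inequality (2.2) at $z_j$, or (2.4) with $k=k_j-1$, gives $\langle y^*,h\rangle\le0$. Also $\langle d,h\rangle\ge0$, because $\|z_j-u\|\ge\|y_j-u\|$.

The two functions of $z$

$$\langle u^*,z-u\rangle+\tfrac a2\|z-u\|^2,\qquad\langle y_j^*-u^*,z-u\rangle-\|z-u\|^2+\alpha\|z-y_j\|^2$$

are nonnegative on $K$. By (3.7), both vanish at $y_j$. Hence $\langle u^*+ad,h\rangle\ge0$ and $\langle y^*-u^*-2d,h\rangle\ge0$. Adding these gives $m\langle d,h\rangle\le0$, which proves (3.8).

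*Step 4: Conclusion.* No iterate lies in $Y$, so (3.8) with $y_j=y$ shows that $\ell(y)\ne\{0\}$. Thus $\dim\mathcal H=3$, and $\ell(y)$ is a line depending continuously on $y$.

Suppose that $Y$ has more than one point. Fix $y_0\in Y$ and let $\pi$ be the orthogonal projection onto $\ell(y_0)$. By (3.8), there is a closed ball $B$ about $y_0$ such that $\pi$ is injective on $Y\cap B$. Shrinking $B$, we may assume that no $\ell(y)$ with $y\in Y\cap B$ is orthogonal to $\ell(y_0)$.

By the boundary bumping theorem for continua, $Y\cap B$ contains a compact connected set $J$ with more than one point. Then $\pi$ maps $J$ homeomorphically onto a segment. Take $y\in J$ over an interior point of this segment, and iterates $x_{k_j}\to y$. For large $j$ there is $y_j\in J$ with $\pi(y_j)=\pi(x_{k_j})$, and $y_j\to y$. Any limit direction of $x_{k_j}-y_j$ is orthogonal to $\ell(y_0)$, yet lies in $\ell(y)$ by (3.8). This is a contradiction. ∎

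We do not settle the problem with a nonzero mixed term in dimensions at most three.

## 4 A sharp lower bound for the monotonicity condition

If one solution satisfies (A2) for all initial data $(x_0,x_0^*)$, then $a+M\le2\beta r$, where

$$M=\sup\{\|x^*\|:x\in K,\ x^*\in T(x)\}.$$

We now determine how small $a$ and $M$ can be.

**Definition 4.1** The *category* $\operatorname{cat}K$ is the least number of relatively open sets, each contractible within $K$, that cover $K$. Thus contractible sets have category $1$, which is one more than in the convention of [10].

Throughout this section, $N\ge2$ and $\theta=\theta_N=\sqrt{2-2/N}$.

**Theorem 4.1** *Let $K$ be $r$-prox-regular with $\operatorname{cat}K\ge N$, and let $T$ be $\beta$-strongly monotone on $K$. Then*

$$M\ge\theta_N\beta r, \tag{4.1}$$

*and for every $u\in K$ and $u^*\in T(u)$,*

$$M^2\ge\|u^*\|^2+4\beta r\Big(\beta r-\frac{\|u^*\|}{\theta_N}\Big). \tag{4.2}$$

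*Proof* For $x\in K$, the set $U_x=\{v\in K:\|v-x\|<2\}$ is contracted within $K$ by $P_K(x+\tau(v-x))$; see Lemma 2.1. Fewer than $N$ such sets cannot cover $K$. Call $N$ points of $K$ at mutual distances at least $2$ a *frame*. It follows that any smaller set with this separation extends to a frame.

For a frame $x_1,\dots,x_N$, take $x_i^*\in T(x_i)$ and weights $\lambda_i\ge0$ with sum $1$. Put $\bar x=\sum\lambda_ix_i$. As in Rankin's simplex bound [19],

$$W:=\sum\lambda_i\|x_i-\bar x\|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|^2\ge2\Big(1-\sum\lambda_i^2\Big).$$

Averaging strong monotonicity over pairs gives $\sum\lambda_i\langle x_i^*,x_i-\bar x\rangle\ge W$. Therefore

$$\sum\lambda_i\|x_i^*\|^2\ge W+\sum\lambda_i\|x_i^*-(x_i-\bar x)\|^2. \tag{4.3}$$

Equal weights give (4.1).

For (4.2), put $a=\|u^*\|$. We may assume $a\le\theta$, since $M\ge a$. Take $(x_1,x_1^*)=(u,u^*)$ and $\lambda_1=1-t$, with the other weights equal. Then (4.3) yields

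$$M^2-a^2\ge4-\frac{4t}{\theta^2}-\frac{a^2}t.$$

Choose $t=a\theta/2$, or let $t\downarrow0$ if $a=0$. ∎

Since $\theta_2=1<\theta_3$, we obtain the following restriction on the hypothesis of [3].

**Corollary 4.1** *Suppose that $T$ satisfies (2.3) and that one solution satisfies (A2) for all initial data. If $K$ is not contractible, then $\|u^*\|+M=2\beta r$, and either $\operatorname{cat}K=2$ or $u^*=0$.*

The next example shows that Theorem 4.1 is best possible for every $N$.

**Example 4.1** Let $V$ be a Euclidean Jordan algebra of rank $N$, with unit $\mathbf 1$ and the trace inner product. Let $\mathcal P(V)$ be its set of primitive idempotents. We use the following facts from [11].

- The elements of $\mathcal P(V)$ are unit vectors with nonnegative inner products, and each has inner product $1$ with $\mathbf 1$.
- Every $z\in V$ equals $\sum\lambda_ip_i$, where $\lambda_1\ge\dots\ge\lambda_N$ and the $p_i\in\mathcal P(V)$ are orthonormal with sum $\mathbf 1$.
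- Each simple ideal contributes one component of $\mathcal P(V)$. It is a point (rank $1$), a sphere (rank $2$), a real, complex or quaternionic projective space of dimension $n-1$ over its field (rank $n\ge3$), or the octonionic plane (rank $3$).

The mod $2$ cup-length bound [10], summed over components, gives $\operatorname{cat}\mathcal P(V)\ge N$.

The point $p_1$ is a nearest point of $\mathcal P(V)$ to $z$, and it is the only one unless $\lambda_1=\lambda_2$. In that case $\|z-p_1\|^2\ge(\lambda_1-1)^2+\lambda_1^2\ge1/2$. So $K=\sqrt2\,\mathcal P(V)$ is $1$-prox-regular. It lies on the sphere of radius $\theta$ about $o=\sqrt2\,\mathbf 1/N$, and its diameter is $2$.

For $u\in K$ and $\tau\in[0,1]$, let $T(x)=x-o-\tau(u-o)$. Then $u$ is a solution, and

$$\|T(x)\|^2=(1-\tau)^2\theta^2+\tau\|x-u\|^2.$$

Hence (4.2) is an equality, and $\|T(u)\|$ can take any value in $[0,\theta]$. For $\tau=0$, (4.1) is an equality. This $T$ satisfies (2.3) for every $\beta<1$, with $\alpha=1/(4(1-\beta))$. So the bounds cannot be improved by assuming (2.3).

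In finite dimensions there are no other equality cases in (4.1). The last step of the proof is modelled on the use of the Hilbert ball property by Alfsen and Shultz [2]; see also [5]. Here that property is deduced from topology.

**Theorem 4.2** *In Theorem 4.1, let $\mathcal H$ be finite dimensional. Equality holds in (4.1) if and only if $K$ is congruent to $\sqrt2\,r\,\mathcal P(V)$ for a Euclidean Jordan algebra $V$ of rank $N$, and $T(x)=\{\beta(x-o)\}$, where $o$ corresponds to $\sqrt2\,r\mathbf 1/N$.*

*Proof* Sufficiency follows from Example 4.1. Assume $M=\theta$.

*Step 1: Frames.* By (4.3) with equal weights, all distances in a frame equal $2$, and $T(x_i)=\{x_i-\bar x\}$. For two frames with centroids $\bar x$ and $\bar y$, averaging strong monotonicity over pairs $(x_i,y_j)$ gives $-\|\bar x-\bar y\|^2\ge0$. So all frames have the same centroid $o$, which we take as the origin.

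Thus $T(x)=\{x\}$, and $K$ is a compact subset of the sphere of radius $\theta$ with diameter $2$. The similarity $\iota(x)=(x/\sqrt2,1/\sqrt N)\in\mathcal H\times\mathbb R$ satisfies

$$\langle\iota x,\iota y\rangle=1-\tfrac14\|x-y\|^2\ge0.$$

It maps frames to orthonormal families with the common sum $\mathbf 1=(0,\sqrt N)$. In particular,

$$\sum_{i=1}^N\langle\iota x_i,\iota v\rangle=1,\qquad v\in K. \tag{4.4}$$

*Step 2: Midpoints.* By (4.4), the sets $U_{x_2},\dots,U_{x_N}$ cover $K\setminus\{x_1\}$. Hence every map $K\to K$ homotopic to the identity is onto. Indeed, if it omitted $x_1$, the preimages of these sets would show that $\operatorname{cat}K\le N-1$.

For fixed $p\in K$, the maps $x\mapsto P_K(tx+(1-t)p)$, $1/2<t\le1$, form a continuous family ending at the identity. So they are onto. Letting $t\downarrow1/2$ and using compactness, we find that every $y\in K$ is a nearest point of $K$ to $(p+x)/2$ for some $x\in K$.

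*Step 3: Circles.* We claim that any $p,y\in K$ with $0<\|p-y\|<2$ lie on a circle of radius $1$ contained in $K$.

First suppose that $p,x\in K$ are at distance $2$, and put $z=(p+x)/2$. By (4.4),

$$\|v-z\|^2=3-2\langle\iota p+\iota x,\iota v\rangle\ge1,\qquad v\in K. \tag{4.5}$$

Let $w$ lie on a chord joining two nonantipodal points of $K$ on the unit sphere about $z$. Lemma 2.1 gives $(1-d_K(w))^2\ge\|w-z\|^2$. Together with (4.5), this forces $P_K(w)$ to be the radial projection of $w$ onto that sphere. In particular, the shorter arc between the two points lies in $K$.

Now, given $p$ and $y$, take $x$ from Step 2. Put $z=(p+x)/2$, $h=\|z-p\|\le1$ and $s=\|z-y\|=d_K(z)$.

If $h=1$, then $s=1$. Extend $p,x$ to a frame by $x_3,\dots,x_N$. By (4.4) and (4.5), $y$ is at distance $2$ from each of $x_3,\dots,x_N$. So $y,x_3,\dots,x_N$ extend to a frame, whose last point must be $p+x-y$. The four arcs through $p$, $y$, $x$, $p+x-y$ form the required circle.

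If $h<1$, then $s\le h<1$, and (2.1) at $y$ gives $h^2\ge s^2+(1-s)\|p-y\|^2$. Hence

$$\|p-y\|^2\le h^2(1+s)\le\tfrac12\|p-x\|^2.$$

Use induction on the least $k$ with $2^{k/2}\|p-y\|\ge2$. The pair $p,x$ has a smaller value of $k$, so it lies on a unit circle in $K$. By the observation on chords, $y=P_K(z)$ lies on the same circle. This proves the claim.

*Step 4: The product.* Let $\mathcal P=\iota(K)$ and $V=\operatorname{span}\mathcal P$. For $p,y\in\mathcal P$ with $t=\langle p,y\rangle\in(0,1)$, the circle of Step 3 has the form

$$\cos^2\!\phi\;p+\sin^2\!\phi\;q+\sin\phi\cos\phi\;w,\qquad q\in\mathcal P\cap p^\perp. \tag{4.6}$$

At $\phi=0$, the function $\langle p,\cdot\rangle$ attains its maximum, and each $\langle q',\cdot\rangle$ with $q'\in\mathcal P\cap p^\perp$ attains its minimum. So $w$ is orthogonal to $p$ and to $\mathcal P\cap p^\perp$.

Define the self-adjoint operator $L_p$ on $V$ to be $1$ on $\mathbb Rp$, $0$ on $\operatorname{span}(\mathcal P\cap p^\perp)$, and $1/2$ on the orthogonal complement $V_p$ of these two spaces. Then

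$$L_py=\tfrac12(p+y)-(1-t)\,\tfrac12(p+q).$$

Since $(p+q)/2$ is the centre of the circle, the right side is symmetric in $p$ and $y$. Thus $L_py=L_yp$, which also holds when $t\in\{0,1\}$.

Consequently $p\circ y=L_py$ extends to a commutative bilinear product on $V$. Explicitly, for $z=\sum\lambda_ip_i$, multiplication by $z$ is $L_z=\sum\lambda_iL_{p_i}$. This is independent of the representation because $L_zy=L_yz$ for $y\in\mathcal P$. Each $L_z$ is self-adjoint, and $\mathbf 1$ is a unit.

Let $S$ be the orthogonal reflection with $(-1)$-eigenspace $V_p$. It preserves $\mathcal P$, by (4.6), and fixes every $q\in\mathcal P\cap p^\perp$. So it commutes with $L_q$. Since $L_p=\frac14(I-S)+\langle p,\cdot\rangle p$ and $L_qp=0$, we obtain

$$L_pL_q=L_qL_p\qquad\text{for orthogonal }p,q\in\mathcal P. \tag{4.7}$$

Next we show that every element of $V$ is a linear combination of an orthonormal family in $\mathcal P$. Suppose that $\mathcal P'$ is the part of $\mathcal P$ orthogonal to some $k<N$ orthonormal elements of $\mathcal P$, and that $z\in\operatorname{span}\mathcal P'$. Let $p$ maximize $\langle z,\cdot\rangle$ on $\mathcal P'$.

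A circle (4.6) through $p$ and another point of $\mathcal P'$ lies in $\mathcal P'$, because a nonnegative affine function on a circle with two zeros vanishes identically. Hence $\operatorname{span}\mathcal P'$ is the orthogonal sum of $\mathbb Rp$, $\operatorname{span}(\mathcal P'\cap p^\perp)$ and the span of the vectors $w$ of these circles. Maximality gives $\langle z,w\rangle=0$ for each such $w$. So

$$z-\langle z,p\rangle p\in\operatorname{span}(\mathcal P'\cap p^\perp).$$

Starting from $k=0$, this process ends after $N$ steps, by (4.4).

Write $z=\sum\lambda_ip_i$ with orthonormal $p_i\in\mathcal P$. Then $z\circ z=\sum\lambda_i^2p_i$, and (4.7) gives the Jordan identity $L_zL_{z\circ z}=L_{z\circ z}L_z$. So $V$ is a Euclidean Jordan algebra.

Every idempotent is a sum of orthonormal elements of $\mathcal P$. Each $p\in\mathcal P$ is primitive, since the $1$-eigenspace of $L_p$ is a line. Thus $\mathcal P=\mathcal P(V)$ and the rank is $N$. Finally, $\langle z,z'\rangle=\langle z\circ z',\mathbf 1\rangle=\operatorname{tr}(z\circ z')$. ∎

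Taking $T(x)=x-o$, where $o$ is the centre of a ball containing $K$, gives a purely geometric statement.

**Corollary 4.2** *A compact subset of a Euclidean unit ball with category at least $N\ge2$ has reach at most $1/\theta_N$. Equality holds exactly for sets congruent to $(\sqrt2/\theta_N)\,\mathcal P(V)$, with $V$ of rank $N$. In particular, among compact subsets homotopy equivalent to a given real, complex or quaternionic projective space of dimension $n\ge2$ over its field, the reach is maximized only by the Veronese embedding.*

The last assertion is the analogue for reach of a question of Petrunin [17, Sect. 5]. It does not answer his question, which concerns normal curvature.
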